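# THE FARKAS-MINKOWSKI CONSTRAINT QUALIFICATION IS GENERIC FOR UNIFORMLY SMOOTH CONVEX INFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider systems of continuous convex inequalities $f_t(x)\le u(t)$, $t\in T$, on a closed convex subset $C$ of an arbitrary locally convex space. The index set $T\subset\mathbb R^m$ is compact and subanalytic, the data are $C^\infty$ in $t$, and each $t$-derivative is bounded uniformly for $x\in C$. We prove that, for an open dense set of right-hand sides $u$ in $C^\infty$, the system is either inconsistent or Farkas-Minkowski. In the latter case Farkas' lemma holds for all convex objectives which are finite at a Slater point, with a single bound on the number of multipliers. One perturbation direction regularizes all consistent, uniformly analytic systems indexed by $T$. If the derivatives are bounded only on each of countably many sets covering $C$, the locally Farkas-Minkowski property is still generic among consistent systems, although the global property can fail for every $u$. Both genericity statements are false in $C^k$, for every finite $k$.

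## 1. INTRODUCTION

We study the family of optimization problems

$$(\mathrm P_u)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad f_t(x)\le u(t),\ t\in T,\quad x\in C.$$

Here $C$ is a non-empty closed convex subset of a locally convex Hausdorff space $X$, the objective $f:X\to\mathbb R\cup\{+\infty\}$ is proper and convex, and the functions $f_t:X\to\mathbb R$ are convex and continuous. The right-hand side $u$ is a parameter. We write

$$\sigma_u:=\{f_t(x)\le u(t),\ t\in T;\ x\in C\}$$

for the constraint system and $A_u$ for its solution set. A *Slater point* is a point of $C$ at which all the inequalities are strict.

Dinh, Goberna, López and Son [5] built a theory of such problems in which only finitely many multipliers are non-zero. Their Farkas lemma and their duality and stability theorems rest on the Farkas-Minkowski (FM) constraint qualification. Its local version (LFM) is the weakest one that yields the Karush-Kuhn-Tucker (KKT) conditions. Later work showed that closedness conditions of FM type are also necessary for the corresponding Farkas lemmas (see [9] and [6]).

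These equivalences do not tell us whether infinite systems usually satisfy the qualifications. If $X=\mathbb R^n$, $T$ is compact and the data are jointly continuous, then a Slater point is enough and $n$ multipliers suffice ([3], [2], [11]). The proofs use the theorems of Carathéodory or Helly. In infinite dimension, Slater's condition gives multipliers which are measures [16], or series with an additional term at infinity (see [4]). It does not imply LFM, even for linear constraints on a Hilbert ball which depend analytically on $t\in[0,1]$ (Example 1).

Our aim is to prove that this failure is exceptional. Let $T$ be compact and subanalytic; it may be a box, a sphere, or any compact semialgebraic set. Suppose that $f_t(x)$ is $C^\infty$ in $t$, with each $t$-derivative bounded uniformly for $x\in C$. We show that, for an open dense set of smooth $u$, the system $\sigma_u$ is FM whenever it is consistent. Moreover, one integer $N=N(u)$ then takes over the role of the dimension. It bounds the number of active constraints at all feasible points, the number of multipliers needed in Farkas' lemma, and the Helly number of the strict system. No compactness of $C$, completeness of $X$, or differentiability in $x$ is required.

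The closest result known to us is that of Jongen and Zwier [13]: a generic smooth system in $\mathbb R^n$ has at most $n$ active constraints at each feasible point. It is proved by transversality, and the count of parameters on which it depends is not available when $x$ has infinitely many coordinates. Results in infinite dimension such as [12] concern the well-posedness of a typical problem. In contrast, FM is a statement about all linear objectives at once, so the exceptional set has to be independent of the objective.

Section 2 collects notation and tools. Section 3 contains the main step: subtracting one small, rapidly oscillating function bounds the number of maximizers of every function in a ball of $C^n$, for a suitable $n$. In Section 4 we deduce the generic Farkas lemma. We also obtain a perturbation direction common to all uniformly analytic systems, and we estimate $N$ in terms of the size of the perturbation. Section 5 treats optimality, duality and stability under weaker bounds, which allow $C$ to be a whole normed space. Section 6 shows that the uniform bounds cannot be dropped, that $C^\infty$ cannot be replaced by $C^k$, and that the estimate of $N$ is optimal.

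## 2. PRELIMINARIES

We denote by $\iota_D$ and $N_D(z)$ the indicator function and the normal cone of a convex set $D$. The convex cone generated by $D\cup\{0\}$ is $\operatorname{cone}D$, and $\mathbb R_+^{(T)}$ is the set of non-negative finitely supported families $\lambda=(\lambda_t)_{t\in T}$. Put

$$K_u:=\operatorname{cone}\Big(\bigcup_{t\in T}\operatorname{epi}(f_t-u(t))^*\Big)+\operatorname{epi}\iota_C^*,\qquad T_u(x):=\{t\in T\mid f_t(x)=u(t)\}.$$

Following [5], a consistent system $\sigma_u$ is *FM* if $K_u$ is weak\*-closed. It is *LFM* if

$$N_{A_u}(z)\subset N_C(z)+\operatorname{cone}\Big(\bigcup_{t\in T_u(z)}\partial f_t(z)\Big)\quad\text{for all } z\in A_u.$$

FM implies LFM [5, Corollary 2].

For $\lambda\in\mathbb R_+^{(T)}$ let $L_\lambda:=\sum_t\lambda_t(f_t-u(t))$. As the $f_t$ are continuous, the Moreau-Rockafellar theorem [21, Theorem 2.8.7] gives, for $z\in C$,

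$$\operatorname{epi}(L_\lambda+\iota_C)^*\subset K_u,\qquad \partial(L_\lambda+\iota_C)(z)=\sum_t\lambda_t\partial f_t(z)+N_C(z).\tag{2.1}$$

From now on $T$ is a non-empty compact subanalytic subset of $\mathbb R^m$, and $\Omega\supset T$ is a compact box with non-empty interior. Let $E:=C^\infty(\Omega)$ be the space of restrictions to $\Omega$ of smooth functions on $\mathbb R^m$. It is a Fréchet space for the norms

$$\|g\|_k:=\max_{|\alpha|\le k}\max_\Omega|\partial^\alpha g|,\qquad k=0,1,\dots$$

Its bounded subsets are relatively compact, by the Arzelà-Ascoli theorem. We assume that a map $G:C\to E$ is given such that

$$G(x)(t)=f_t(x)\quad\text{for all } x\in C,\ t\in T.$$

**Definition 1.** *A set $B\subset C$ is $G$-bounded if $\sup_{x\in B}\|G(x)\|_k<\infty$ for every $k$. The constraints are uniformly smooth if $C$ is $G$-bounded.*

For instance, if $f_t(x)=\int_0^1k(t,y)x(y)\,dy$ on $L^p[0,1]$ with a smooth kernel, then every bounded subset of $C$ is $G$-bounded.

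We shall use the classical multiplier theorem in the following form.

**Lemma 1** ([16, Section 8.3, Theorem 1]). *Let $Y$ be a convex subset of a vector space and let $\varphi:Y\to\mathbb R$ be convex. Let $H$ map $Y$ into the continuous functions on $T$, with $y\mapsto H(y)(t)$ convex for each $t$. Suppose that $H(y_0)<0$ on $T$ for some $y_0\in Y$, and that $\beta:=\inf\{\varphi(y)\mid H(y)\le0\}$ is finite. Then there is a finite non-negative Borel measure $\mu$ on $T$ such that*

$$\varphi(y)+\int_TH(y)\,d\mu\ge\beta\quad\text{for all } y\in Y.$$

We call a subset of a Euclidean space *definable* if it is globally subanalytic. A map is definable if its graph is. The facts we need can be found in [7] and [8].

(D1) Semialgebraic sets, compact subanalytic sets, and restrictions of analytic functions to compact boxes are definable. Definability is preserved by Boolean operations, products and projections, and hence by first-order definitions.

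(D2) Every definable set is a finite disjoint union of definable $C^1$ submanifolds.

(D3) A definable set and its closure have the same dimension, and definable maps do not increase dimension. If all fibres of a definable map $S\to S'$ have dimension at most $d$, then $\dim S\le\dim S'+d$.

Let $\mathcal P_n$ be the space of polynomials on $\mathbb R^m$ of degree at most $n$, with a fixed norm $|\cdot|$. Our last tool is Kergin interpolation.

**Lemma 2** ([15], [17]; see also [1, Proposition 3.4 and Remark 3.5]). *Let $s_0,\dots,s_n\in\mathbb R^m$ be nodes, not necessarily distinct, with convex hull $D$. For $\Phi$ of class $C^n$ near $D$, define $\Pi\Phi\in\mathcal P_n$ by*

$$\Pi\Phi(s):=\sum_{j=0}^n\int_{\Delta_j}\Phi^{(j)}(\tau_0s_0+\dots+\tau_js_j)(s-s_0,\dots,s-s_{j-1})\,d\tau,$$

*where $\Phi^{(j)}$ is the $j$-th differential and $\Delta_j$ is the standard $j$-simplex, with mass $1/j!$. Then $\Pi Q=Q$ for all $Q\in\mathcal P_n$. At each node listed at least twice, $\Pi\Phi$ has the same value and gradient as $\Phi$.*

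If the nodes lie in the unit ball, the formula shows that

$$|\Pi\Phi|\le c_0\max_{|\alpha|\le n}\max_D|\partial^\alpha\Phi|,\tag{2.2}$$

where $c_0$ does not depend on the nodes, however close together they are.

**Example 1.** Let $X=\ell_2$, let $C$ be its closed unit ball, let $T=\Omega=[0,1]$, and put

$$f_t(x):=\sum_{j\ge0}x_j\frac{t^j}{j!}.$$

These constraints are uniformly smooth. Let $u$ be continuous, and suppose that some $z\in A_u$ with $\|z\|<1$ has infinitely many active indices. Then $\sigma_u$ is not LFM.

Indeed, take a probability measure $\mu$ on $T_u(z)$ with infinite support. The functional $x\mapsto\int f_t(x)\,d\mu(t)$ belongs to $N_{A_u}(z)$, while $N_C(z)=\{0\}$. If this functional were a finite combination of the $f_t$, then $\mu$ would have the same moments as a finitely supported measure. This contradicts the Weierstrass theorem.

Taking $u=0$ and $z=0$, we see that $\sigma_0$ is not LFM, although $(-\frac12,0,0,\dots)$ is a Slater point. Thus the comparison between Slater's condition and FM at the end of [5] has to be understood with measures as multipliers.

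## 3. A UNIFORM BOUND ON THE NUMBER OF MAXIMIZERS

Use (D2) to partition $T$ into finitely many definable $C^1$ submanifolds. Let $\Gamma$ be the set of pairs $(t,\xi)\in T\times\mathbb R^m$ such that $\xi$ is normal at $t$ to the submanifold containing $t$. The set $\Gamma$ is definable, its fibres over $T$ are linear spaces, and $\dim\Gamma\le m$ by (D3). If $t$ minimizes $F\in E$ on $T$, then $(t,\nabla F(t))\in\Gamma$.

Fix an integer $r\ge1$ and put

$$p:=\dim\mathcal P_{r-1}+2m+2,\qquad n:=2p-1.$$

Note that $n\ge r$. Let $S$ be the set of those $Q\in\mathcal P_n$ for which there exist $z\in\mathbb R^m$, $\delta>0$ and $(t_1,\xi_1),\dots,(t_p,\xi_p)\in\Gamma$, with $t_1,\dots,t_p$ distinct, such that

$$Q(s_j)=0,\quad\nabla Q(s_j)=\xi_j,\quad\text{where } s_j:=\frac{t_j-z}{\delta},\quad j=1,\dots,p.\tag{3.1}$$

Define

$$Z:=\operatorname{cl}\,(S+\mathcal P_{r-1})\subset\mathcal P_n.$$

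This closed definable set is invariant under multiplication by positive numbers and under addition of constants.

**Lemma 3.** $\dim Z\le\dim\mathcal P_n-m-1$.

*Proof.* Let $s_1,\dots,s_p$ be distinct. For $\ell$ affine, the polynomial $\ell(s)\prod_{i\ne j}\|s-s_i\|^2$ belongs to $\mathcal P_n$. Its value and gradient vanish at $s_i$ for $i\neq j$, and they can be prescribed at $s_j$ by the choice of $\ell$. Hence (3.1) consists of $(m+1)p$ independent linear equations for $Q$.

The data $z,\delta,(t_j,\xi_j)$ range over a definable set of dimension at most $m+1+mp$. By (D3),

$$\dim S\le m+1+mp+\dim\mathcal P_n-(m+1)p=\dim\mathcal P_n+m+1-p.$$

Again by (D3), $\dim Z\le\dim S+\dim\mathcal P_{r-1}$. The choice of $p$ gives the result. $\square$

For $y\in\mathbb R^m$ and a smooth function $w$, let $J_yw\in\mathcal P_n$ be the Taylor polynomial of order $n$ of $s\mapsto w(y+s)$ at $s=0$.

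**Lemma 4.** *There exist a trigonometric polynomial $w$ on $\mathbb R^m$, with $1\le w\le2$, and a number $\kappa>0$ such that*

$$|J_yw-Q|\ge\kappa\quad\text{for all } y\in\mathbb R^m,\ Q\in Z.$$

*Proof.* Let $W$ be the space of real $2\pi$-periodic trigonometric polynomials of degree at most $n$ in each variable. For $|\alpha|\le n$, the map $J_y$ sends the function $t\mapsto\prod_i\sin^{\alpha_i}(t_i-y_i)$ to $s^\alpha$ plus terms of higher degree. Therefore $J_y:W\to\mathcal P_n$ is onto.

Consider the definable set

$$\{(y,w)\in[0,2\pi]^m\times W\mid J_yw\in Z\}.$$

By Lemma 3, its fibre over each $y$ has dimension at most $\dim W-m-1$. Its dimension is thus at most $\dim W-1$, and its projection to $W$ misses some $w$. By periodicity, $J_yw\notin Z$ for every $y\in\mathbb R^m$.

The invariance of $Z$ allows us to replace $w$ by $\frac32+cw$ with $c>0$ small, so we may assume that $1\le w\le2$. Finally, $\{J_yw\mid y\in\mathbb R^m\}$ is compact and disjoint from the closed set $Z$, which gives $\kappa$. $\square$

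We write $w_\delta(t):=\delta^rw(t/\delta)$. For $k<r$ there is a constant $c$, independent of $\delta$, such that

$$\|w_\delta\|_k\le c\,\delta^{r-k},\qquad 0<\delta\le1.\tag{3.2}$$

**Proposition 1.** *There exist $a,b>0$ such that, for every $\delta\in(0,1]$ and every $g\in E$ with $\|g\|_n\le a$, the function $g-w_\delta$ has at most $b\delta^{-m}$ maximizers on $T$.*

*Proof.* Let $a\in(0,1]$, to be chosen below, and let $\|g\|_n\le a$. Put $F:=w_\delta-g$ and $\beta:=\min_TF$. We have to count the minimizers of $F$ on $T$.

Suppose that $p$ distinct minimizers $t_1,\dots,t_p$ lie in a set of diameter at most $a\delta$. Put

$$z:=t_1,\qquad y:=z/\delta,\qquad s_j:=(t_j-z)/\delta,$$

and let $D$ be the convex hull of the $s_j$. Then $0\in D$, the set $D$ lies in the ball of radius $a$ about $0$, and $z+\delta D\subset\Omega$. Define

$$\Phi(s):=\delta^{-r}\big(F(z+\delta s)-\beta\big)=w(y+s)-\gamma(s),\qquad \gamma(s):=\delta^{-r}\big(g(z+\delta s)+\beta\big).$$

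Since the $t_j$ are minimizers,

$$\Phi(s_j)=0\quad\text{and}\quad(t_j,\nabla\Phi(s_j))\in\Gamma,\qquad j=1,\dots,p.\tag{3.3}$$

Let $P\in\mathcal P_{r-1}$ be the Taylor polynomial of $\gamma$ of order $r-1$ at $0$. Its coefficients may be very large, but we shall not need to bound them. For $r\le|\alpha|\le n$ we have, on $D$,

$$|\partial^\alpha(\gamma-P)|=|\partial^\alpha\gamma|\le\delta^{|\alpha|-r}a\le a.$$

By Taylor's formula, the derivatives of $\gamma-P$ of order less than $r$ are also bounded on $D$ by a constant times $a$. The derivatives of $w$ of order $n+1$ are bounded on $\mathbb R^m$. Hence all derivatives of $w(y+\cdot)-J_yw$ of order at most $n$ are bounded on $D$ by a constant times $a$ as well. Consequently

$$\Phi=J_yw-P+R,\qquad\max_{|\alpha|\le n}\max_D|\partial^\alpha R|\le c_1a,$$

where $c_1$ depends only on $m$, $r$ and $w$.

Apply Lemma 2 with the $n+1=2p$ nodes $s_1,s_1,\dots,s_p,s_p$. By (3.3), $\Pi\Phi\in S$. Since $\Pi$ fixes $J_yw$ and $P$,

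$$J_yw+\Pi R=\Pi\Phi+P\in Z.$$

Lemma 4 and (2.2) now give $\kappa\le|\Pi R|\le c_0c_1a$.

Choose $a$ with $c_0c_1a<\kappa$. Then every set of diameter at most $a\delta$ contains fewer than $p$ minimizers. The box $\Omega$ can be covered by a constant times $\delta^{-m}$ such sets, and the conclusion follows. $\square$

Replacing a smooth function by Taylor polynomials on small cubes, in order to apply tame geometry, is an idea of Yomdin [19]. Kergin interpolation was used to handle colliding points by Ancona and Letendre [1] and by Gass and Stecconi [10], in their work on zeros of Gaussian fields.

For a bounded set $\mathcal K\subset E$ and $u\in E$, let

$$\nu(\mathcal K,u):=\sup_{g\in\operatorname{cl}\mathcal K}\#\{\text{maximizers of } g-u\text{ on } T\}.$$

Let $\mathcal V(\mathcal K)$ be the set of those $u\in E$ having a neighbourhood on which $\nu(\mathcal K,\cdot)$ is bounded.

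**Proposition 2.** *For every bounded $\mathcal K\subset E$, the set $\mathcal V(\mathcal K)$ is open and dense in $E$.*

*Proof.* Openness is clear. Let $u_0\in E$, $k\ge0$ and $\varepsilon>0$. Apply Proposition 1 with $r=k+1$, and choose $M>0$ such that

$$aM\ge1+\sup_{g\in\operatorname{cl}\mathcal K}\|g-u_0\|_n.$$

By (3.2), the function $u_1:=u_0+Mw_\delta$ satisfies $\|u_1-u_0\|_k<\varepsilon$ if $\delta$ is small. For $\|u-u_1\|_n<1$ and $g\in\operatorname{cl}\mathcal K$ we have

$$g-u=M(\tilde g-w_\delta),\qquad\text{where }\ \tilde g:=\frac{g-u_0-(u-u_1)}{M}\ \text{ satisfies }\ \|\tilde g\|_n\le a.$$

Hence $\nu(\mathcal K,u)\le b\delta^{-m}$ for all these $u$, and $u_1\in\mathcal V(\mathcal K)$. $\square$

For generic families with finitely many parameters, finiteness results follow from Tougeron's theorem that non-isolated singularities have infinite codimension [18]. In one variable, Zahorski [20] constructed a smooth function on an interval which agrees with no analytic function on an infinite set. Proposition 2 allows any number of variables and any bounded subset of $E$, and its bound is uniform and stable.

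## 4. GENERIC FARKAS LEMMA

We first observe that Slater's condition is generic among consistent systems. The function

$$\theta(u):=\inf_{x\in C}\max_T\,(G(x)-u)$$

is either identically $-\infty$, or finite and Lipschitz for $\|\cdot\|_0$. Moreover, $\theta(u+s)=\theta(u)-s$ for constants $s$. Hence

$$\mathcal S:=\{u\in E\mid\theta(u)\ne0\}$$

is open and dense. If $u\in\mathcal S$ and $A_u\ne\emptyset$, then $\theta(u)<0$, so $\sigma_u$ has a Slater point.

We denote by $v(\mathrm P_u)$ the optimal value of $(\mathrm P_u)$.

**Lemma 5.** *Let $B\subset C$ be $G$-bounded and let $\nu(G(B),u)\le N<\infty$. Suppose that $f$ is finite at a Slater point of $\sigma_u$, that $v(\mathrm P_u)$ is finite, and that $(\mathrm P_u)$ has a minimizing sequence in $A_u\cap B$. Then there exists $\lambda\in\mathbb R_+^{(T)}$, with at most $N$ non-zero entries, such that*

$$f(x)+\sum_{t\in T}\lambda_t\big(f_t(x)-u(t)\big)\ge v(\mathrm P_u)\quad\text{for all } x\in C.\tag{4.1}$$

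*Proof.* Lemma 1, applied on $C\cap\operatorname{dom}f$, gives a measure $\mu\ge0$ with

$$f(x)+\int_T(G(x)-u)\,d\mu\ge v(\mathrm P_u)\quad\text{for all } x\in C.$$

Let $(x^i)$ be the minimizing sequence. Passing to a subsequence, we may assume that $G(x^i)\to g\in\operatorname{cl}G(B)$. Then $g\le u$ on $T$, and

$$0\le\int_T(u-G(x^i))\,d\mu\le f(x^i)-v(\mathrm P_u)\to0.$$

So $\mu$ is concentrated on $\{t\in T\mid g(t)=u(t)\}$. This set is either empty or the set of maximizers of $g-u$, and it therefore has at most $N$ points. Take $\lambda_t:=\mu(\{t\})$. $\square$

We can now prove the main result.

**Theorem 1.** *Let the constraints be uniformly smooth. There is an open dense set $\mathcal U\subset E$ such that, for each $u\in\mathcal U$ with $A_u\neq\emptyset$, the system $\sigma_u$ has a Slater point and the following statements hold for some integer $N$.*

*(i) $\sigma_u$ is FM.*

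*(ii) Let $f$ be any proper convex function which is finite at a Slater point, and let $\alpha\in\mathbb R$. Then $f\ge\alpha$ on $A_u$ if and only if there exists $\lambda\in\mathbb R_+^{(T)}$, with at most $N$ non-zero entries, such that*

$$f(x)+\sum_{t\in T}\lambda_t\big(f_t(x)-u(t)\big)\ge\alpha\quad\text{for all } x\in C.\tag{4.2}$$

*(iii) At most $N$ constraints are active at each point of $A_u$.*

*(iv) Let $D\subset C$ be non-empty and convex. If every subfamily of at most $N$ of the inequalities $f_t(x)<u(t)$, $t\in T$, has a solution in $D$, then so does the whole family.*

*The same $N$ can be used for all right-hand sides in a neighbourhood of $u$.*

*Proof.* Put $\mathcal U:=\mathcal S\cap\mathcal V(G(C))$. This set is open and dense by Proposition 2. It suffices to prove (i)-(iv) under the assumption that

$$\sigma_u\text{ has a Slater point and }\nu(G(C),u)\le N.\tag{4.3}$$

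(ii) Clearly (4.2) implies $f\ge\alpha$ on $A_u$. Conversely, if $f\ge\alpha$ on $A_u$, then $\alpha\le v(\mathrm P_u)<+\infty$, and Lemma 5 applies with $B=C$.

(i) Every $(x^*,\alpha)\in K_u$ satisfies $x^*\le\alpha$ on $A_u$. The same is therefore true for every $(x^*,\alpha)$ in the weak\*-closure of $K_u$. For such a pair, (ii) applied to $-x^*$ and $-\alpha$ gives $\lambda$ with $x^*-L_\lambda\le\alpha$ on $C$. This means that $(x^*,\alpha)\in\operatorname{epi}(L_\lambda+\iota_C)^*$, so $(x^*,\alpha)\in K_u$ by (2.1).

(iii) If $x\in A_u$ and $T_u(x)\ne\emptyset$, then $T_u(x)$ is the set of maximizers of $G(x)-u$.

(iv) Suppose that the whole family has no solution in $D$. Then

$$\beta:=\inf_{x\in D}\max_T\,(G(x)-u)\ge0.$$

Apply Lemma 1 on $D\times\mathbb R$, with $\varphi(x,s)=s$ and $H(x,s)=G(x)-u-s$. Since $s$ is arbitrary, the resulting measure satisfies $\mu(T)=1$, and

$$\int_T(G(x)-u)\,d\mu\ge\beta\quad\text{for all } x\in D.\tag{4.4}$$

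Choose $x^i\in D$ with $\max_T(G(x^i)-u)\to\beta$ and $G(x^i)\to g$ in $E$. Then

$$\max_T(g-u)=\beta\le\int_T(g-u)\,d\mu.$$

Thus $\mu$ is concentrated on the maximizers of $g-u$, of which there are at most $N$. By (4.4), the strict inequalities with these indices have no common solution in $D$. $\square$

Statement (ii) is a generic form of the equivalence (i) $\Leftrightarrow$ (iii) in [5, Theorem 2]. It has no closedness hypothesis, and it bounds the number of multipliers. Statement (iv) is an infinite-dimensional counterpart of the Helly-type reduction in [2].

The set $\mathcal V(G(C))$ depends on the constraints only through a bounded subset of $E$. As a result, one perturbation can serve for many systems. For $M\in\mathbb N$ let

$$\mathcal A_M:=\{g\in E\mid\|\partial^\alpha g\|_0\le M^{|\alpha|+1}\alpha!\ \text{ for all }\alpha\}.$$

We call the constraints *uniformly analytic* if $G(C)\subset\mathcal A_M$ for some $M$. This is the case in Example 1.

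**Theorem 2.** *There is a positive function $\omega\in E$, depending only on $T$ and $\Omega$, with the following property. For every space $X$, every set $C$ and all uniformly analytic constraints such that $\sigma_0$ is consistent, and for every $s>0$, the system $\sigma_{s\omega}$ satisfies (i)-(iv) of Theorem 1 for some $N$.*

*Proof.* Each $\mathcal A_M$ is closed and bounded. By Proposition 2 and Baire's theorem, $\bigcap_M\mathcal V(\mathcal A_M)$ is dense in $E$, so it contains a positive function $\omega$.

Let $G(C)\subset\mathcal A_M$ and $s>0$. For an integer $M'\ge M\max\{1,1/s\}$ we have $s^{-1}\mathcal A_M\subset\mathcal A_{M'}$. Since $g-s\omega$ and $s^{-1}g-\omega$ have the same maximizers,

$$\nu(G(C),s\omega)\le\nu(\mathcal A_{M'},\omega)<\infty.$$

Every solution of $\sigma_0$ is a Slater point of $\sigma_{s\omega}$. Hence (4.3) holds. $\square$

The next result shows that the number of multipliers need only grow slowly as the perturbation tends to zero.

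**Theorem 3.** *Let the constraints be uniformly smooth and let $\sigma_0$ be consistent. For every $k\ge0$ and $\eta>0$ there is a constant $c$ with the following property. For each $\varepsilon\in(0,1]$ there exists a positive $u\in E$, with $\|u\|_k\le\varepsilon$, such that $\sigma_u$ satisfies (i)-(iv) of Theorem 1 with $N\le c\,\varepsilon^{-\eta}$.*

*Proof.* Choose $r>k$ with $m/(r-k)\le\eta$, and apply Proposition 1. Take $M>0$ such that $aM\ge\sup_{x\in C}\|G(x)\|_n$. By (3.2), $\|Mw_\delta\|_k\le c_2\delta^{r-k}$ for some $c_2\ge1$. Put

$$\delta:=(\varepsilon/c_2)^{1/(r-k)},\qquad u:=Mw_\delta.$$

Then $\|u\|_k\le\varepsilon$. Since $u>0$, the system $\sigma_u$ has a Slater point. Finally,

$$\nu(G(C),u)\le b\delta^{-m}\le b\,c_2^{\eta}\,\varepsilon^{-\eta},$$

so (4.3) holds with the required $N$. $\square$

## 5. OPTIMALITY, DUALITY AND STABILITY

In this section we assume only that $C$ is the union of a sequence of $G$-bounded sets $C_j$. If $X$ is normed and the $t$-derivatives are bounded on bounded sets, we may take $C_j=\{x\in C\mid\|x\|\le j\}$. The dual problem considered in [5] is

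$$(\mathrm D_u)\qquad\text{Maximize }\ \inf_{x\in C}\big(f(x)+L_\lambda(x)\big),\quad\lambda\in\mathbb R_+^{(T)}.$$

**Theorem 4.** *Let $C=\bigcup_{j\in\mathbb N}C_j$, where each $C_j$ is $G$-bounded. There is a dense $G_\delta$ set $\mathcal R\subset E$ such that, for each $u\in\mathcal R$ with $A_u\ne\emptyset$, the system $\sigma_u$ has a Slater point and the following statements hold for some integers $N(j)$.*

*(i) $\sigma_u$ is LFM, and at most $N(j)$ constraints are active at each point of $A_u\cap C_j$.*

*(ii) $\sigma_u$ is FM if $A_u\subset C_j$ for some $j$.*

*(iii) Let $f$ be any proper convex function which is finite at a Slater point. Suppose that $v(\mathrm P_u)$ is finite and that there is a minimizing sequence in $A_u\cap C_j$. Then $v(\mathrm D_u)=v(\mathrm P_u)$, and $(\mathrm D_u)$ has a solution $\lambda$ with at most $N(j)$ non-zero entries. Moreover, for every function $u':T\to\mathbb R$,*

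$$v(\mathrm P_{u'})\ge v(\mathrm P_u)-\sum_{t\in T}\lambda_t\big(u'(t)-u(t)\big).\tag{5.1}$$

*Proof.* Let $\mathcal R:=\mathcal S\cap\bigcap_j\mathcal V(G(C_j))$, which is a dense $G_\delta$ set by Proposition 2. For $u\in\mathcal R$, choose integers $N(j)\ge\nu(G(C_j),u)$.

(iii) Lemma 5 with $B=C_j$ gives (4.1). Together with weak duality, this shows that $\lambda$ solves $(\mathrm D_u)$ and that there is no gap. If $x\in A_{u'}$, then $L_\lambda(x)\le\sum_t\lambda_t(u'(t)-u(t))$, so (4.1) implies (5.1).

(ii) Lemma 5 with $B=C_j$ applies to every continuous linear objective which is bounded below on $A_u$. The proof of Theorem 1(i) can therefore be repeated.

(i) Let $z\in A_u\cap C_j$. The bound on $T_u(z)$ follows as in Theorem 1(iii). If $x^*\in N_{A_u}(z)$, then $z$ minimizes $-x^*$ on $A_u$. Lemma 5 gives $\lambda$ such that

$$-x^*+L_\lambda\ge-x^*(z)\quad\text{on } C.$$

Evaluating at $z$ shows that $L_\lambda(z)=0$, so $\lambda$ is supported in $T_u(z)$. It also follows that $z$ minimizes $-x^*+L_\lambda+\iota_C$. By (2.1), $x^*\in\sum_t\lambda_t\partial f_t(z)+N_C(z)$. $\square$

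By (i) and [5, Theorem 4], for these $u$ the KKT conditions with finitely many multipliers characterize the minimizers of every lower semicontinuous convex objective which is finite and continuous at a feasible point. Inequality (5.1) gives the inf-dif-stability of [5, Section 6.2]. No regularity is required of the perturbation $u'$ there.

## 6. SHARPNESS

**6.1. Unbounded data.** In Theorem 4(i), LFM cannot be replaced by FM.

**Proposition 3.** *Let $C=X$ be a Banach space and let $G:X\to E$ be linear and continuous. If the functionals $f_t$, $t\in T$, span an infinite-dimensional space, then $\sigma_u$ is FM for no $u\in E$.*

*Proof.* Here $K_u=\operatorname{cone}\{(f_t,u(t)),\ t\in T;\ (0,1)\}$. Since $\|G(x)\|_1\le c\|x\|$, the map $t\mapsto(f_t,u(t))$ is Lipschitz from $T$ into $X^*\times\mathbb R$. Hence $K_u$ is the union of the sets

$$Y_j:=\Big\{\sum_{i=1}^j\lambda_i(f_{t_i},u(t_i))+\lambda_0(0,1)\ \Big|\ t_i\in T,\ 0\le\lambda_i\le j\Big\},\qquad j\in\mathbb N,$$

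each of which is norm-compact and has finite Hausdorff dimension.

If $K_u$ were weak\*-closed, it would be norm-closed. By Baire's theorem, some $Y_j$ would contain a non-empty relatively open subset of $K_u$. As $K_u$ is convex and infinite-dimensional, $Y_j$ would then contain simplices of every dimension, which is impossible. $\square$

For example, take the functionals of Example 1 with $C=\ell_2$. Every $\sigma_u$ is consistent, the generic one is LFM, and none is FM.

**6.2. Right-hand sides of finite smoothness.** Theorems 1 and 4 fail in every space $C^k$, even for uniformly analytic linear constraints.

**Proposition 4.** *Consider the constraints of Example 1. For each integer $k\ge0$ there is a non-empty open set $V\subset C^k[0,1]$ such that, for all $u$ in a residual subset of $V$, the system $\sigma_u$ has a Slater point and is not LFM.*

*Proof.* We regard $G$ as a linear map on all of $\ell_2$. Let $\ell$ be the even integer in $\{k-1,k\}$, and put $q:=\ell+2>k$. Call $F\in C^k[0,1]$ a *model* if $F\ge0$, its zeros form a finite non-empty subset of $(0,1)$, and near each zero $s$ it is the product of $(t-s)^q$ and a positive smooth function.

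*Step 1. Let $F$ be a model with zeros $s_1,\dots,s_d$, and let $\varepsilon>0$. There is $\eta>0$ with the following property. If $\|\tilde F-F\|_k<\eta$, then there exist $y\in\ell_2$ with $\|y\|<\varepsilon$, and points $\tilde s_i$ with $|\tilde s_i-s_i|<\varepsilon$, such that $\tilde F-G(y)$ is non-negative and its derivatives of orders $0,\dots,k$ vanish at each $\tilde s_i$.*

Choose disjoint compact intervals $I_i\subset(0,1)$, centred at the $s_i$, such that $F^{(\ell)}>0$ on $I_i\setminus\{s_i\}$. Let $\tilde s_i$ minimize $\tilde F^{(\ell)}$ on $I_i$, and let $Q_i$ be the Taylor polynomial of $\tilde F$ of order $\ell$ at $\tilde s_i$. As $\eta\to0$ we have $\tilde s_i\to s_i$ and $Q_i\to0$, uniformly in $\tilde F$.

Since $\ell$ is even, Taylor's formula gives $\tilde F\ge Q_i$ on $I_i$. The derivatives of $\tilde F-Q_i$ up to order $k$ vanish at $\tilde s_i$. When $k=\ell+1$, this uses the fact that $\tilde s_i$ is an interior minimizer for small $\eta$.

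Let $H$ be the Hermite interpolation polynomial of degree less than $dq$ such that $(t-\tilde s_i)^q$ divides $H-Q_i$ for every $i$. As $\eta\to0$, both $H$ and the quotients $(H-Q_i)/(t-\tilde s_i)^q$ tend to zero. For a fixed $\beta>0$ put

$$P:=H-\beta\prod_{i=1}^d(t-\tilde s_i)^q.$$

If $\eta$ is small, then $P\le Q_i\le\tilde F$ on each $I_i$, and $P\le H\le\tilde F$ outside these intervals. Also, $(t-\tilde s_i)^q$ divides $P-Q_i$. Finally, $P=G(y)$ for a finitely supported $y$, and $\|y\|<\varepsilon$ if first $\beta$ and then $\eta$ are chosen small enough.

*Step 2. Let $F\in C^k[0,1]$ be non-negative, and let its derivatives of orders $0,\dots,k$ vanish at distinct points $s_1,\dots,s_d\in(0,1)$. Then there are models arbitrarily close to $F$ in $C^k$ having exactly $2d$ zeros, two of them arbitrarily close to each $s_i$.*

Take a smooth $\chi:\mathbb R\to[0,1]$ with compact support and $\chi=1$ near $0$. Multiply $F$ by $\prod_i\big(1-\chi((t-s_i)/\rho)\big)$. Since $F^{(j)}(t)=o(|t-s_i|^{k-j})$ for $j\le k$, the product tends to $F$ in $C^k$ as $\rho\to0$. It vanishes on an open interval around each $s_i$. Choose two points in each of these intervals, and add a small positive multiple of $\prod_s(t-s)^q$, where $s$ runs over the chosen points.

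*Step 3.* We describe a strategy for the second player in the Banach-Mazur game. At stage $j\ge0$ this player holds:

- a point $x^j\in\ell_2$ and a model $F_j$ with $2^j$ zeros;
- a family $\mathcal I_j$ of $2^j$ disjoint compact subintervals of $(0,1)$, each with one zero of $F_j$ in its interior;
- an open ball $V_j\subset C^k[0,1]$ with centre $G(x^j)+F_j$ and radius at most $\min\{2^{-j},\eta_j\}$.

Here $\eta_j$ is given by Step 1 for $F_j$ and a number $\varepsilon_j\le2^{-j-2}$ which is smaller than the distance from each zero to the endpoints of its interval. We start with $x^0=0$ and $F_0=(t-\frac12)^q$, and we play in $V:=V_0$.

Suppose that the opponent chooses a non-empty open set $U\subset V_j$. Pick $u\in U$, apply Step 1 to $\tilde F=u-G(x^j)$, and put $x^{j+1}:=x^j+y$. Step 2, applied to $u-G(x^{j+1})$, gives a model $F_{j+1}$ with $G(x^{j+1})+F_{j+1}\in U$ and with two zeros in the interior of each member of $\mathcal I_j$. Choose the intervals of $\mathcal I_{j+1}$ inside those of $\mathcal I_j$, and answer with a ball $V_{j+1}\subset U$ as above.

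Let $u\in\bigcap_jV_j$. The points $x^j$ converge to some $z$ with $\|z\|\le\frac12$, and $u-G(z)=\lim_jF_j$. This function is non-negative and has a zero in every member of every $\mathcal I_j$. Hence $z\in A_u$ and $T_u(z)$ is infinite. By Example 1, $\sigma_u$ is not LFM, and $z-(\frac12,0,0,\dots)$ is a Slater point. By the Banach-Mazur theorem [14, Theorem 8.33], the right-hand sides with these two properties form a residual subset of $V$. $\square$

**6.3. The number of multipliers.** No fixed rate slower than all powers of $1/\varepsilon$ is valid in Theorem 3, even for $k=0$.

**Proposition 5.** *Let $\psi:(0,1]\to\{1,2,\dots\}$ satisfy $\sup_\varepsilon\varepsilon^\eta\psi(\varepsilon)<\infty$ for every $\eta>0$. There are uniformly smooth linear constraints on the unit ball of $\ell_2$, indexed by an interval, with the following property. Whenever $u\in E$ and $\|u\|_0\le\varepsilon\le1$, the system $\sigma_u$ is consistent, and there is a continuous linear inequality $f\ge\alpha$, valid on $A_u$, for which every $\lambda$ satisfying (4.2) has more than $\psi(\varepsilon)$ non-zero entries.*

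*Proof.* Let $\varepsilon_N:=\sup\{\varepsilon\mid\psi(\varepsilon)\ge N\}$, with $\sup\emptyset=0$. This sequence decreases faster than every power of $1/N$. Hence the positive non-increasing sequence

$$a_j:=2^{-j}+\sup\{4(2N+1)\varepsilon_N\mid N\ge1,\ 2N\ge j\}$$

decreases faster than every power of $1/j$. On $T=\Omega=[0,\pi]$, put $f_t(x):=\sum_{j\ge0}a_jx_j\cos jt$. These constraints are uniformly smooth, and the $f_t$ are linearly independent.

Let $\|u\|_0\le\varepsilon$ and $N:=\psi(\varepsilon)$, so that $\varepsilon\le\varepsilon_N$. Maximize $\int_0^\pi g$ over the cosine polynomials $g\le u$ of degree at most $2N$. The constant $-\varepsilon$ is admissible. For any admissible $g$ which is at least as good, $\varepsilon-g$ is non-negative with mean at most $2\varepsilon$, so all coefficients of $g$ are at most $4\varepsilon$ in absolute value. Thus a maximizer $g$ exists, and $g=G(z)$ with

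$$\|z\|\le4(2N+1)\varepsilon/a_{2N}<1.$$

The set $T_u(z)$ has more than $N$ points. Otherwise, for small $\beta>0$, the cosine polynomial

$$\prod_{s\in T_u(z)}(\cos t-\cos s)^2-\beta$$

would have degree at most $2N$, a positive integral, and negative values on $T_u(z)$. Adding a small positive multiple of it to $g$ would contradict maximality.

Choose distinct $t_0,\dots,t_N\in T_u(z)$, and put $f:=-\sum_if_{t_i}$ and $\alpha:=f(z)$. Then $f\ge\alpha$ on $A_u$. If $\lambda$ satisfies (4.2), the affine function $f+L_\lambda$ attains its minimum over $C$ at the interior point $z$. Hence $\sum_t\lambda_tf_t=\sum_if_{t_i}$. By linear independence, $\lambda$ has exactly $N+1$ non-zero entries. $\square$
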